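# Breaking Almost All Row and Column Symmetry with a Linear Time Filtering Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry breaking constraint should leave few symmetric assignments and should be cheap to propagate. For row and column symmetry, we show that multiset ordering achieves both aims asymptotically. We give a constraint on $n\times m$ matrices, for $(\ln n)^7\le m\le n$ and any finite domain of size at least two, which keeps a member of every symmetry class. Averaged over all classes, it keeps $1+o(1)$ members. Generalised arc-consistency on the whole constraint can be enforced in time $O(nm)$. A variant for graphs keeps $1+o(1)$ graphs per isomorphism class on average and can be propagated completely in polynomial time. We also show that the usual alternative is far weaker. For $n\times n$ matrices over a fixed number $d$ of values and fixed $\alpha<1$, any $\exp(n^\alpha)$ row-wise lex-leader constraints keep at least $n^{(1-\alpha-o(1))\log_d n}$ matrices per class on average.

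## 1 Introduction

Many constraint programs contain a matrix of variables whose rows and columns can be permuted freely. The standard remedy is to post lex-leader constraints [6]. The best known example is DoubleLex, which orders both the rows and the columns lexicographically [7]. Frisch, Hnich, Kiziltan, Miguel and Walsh [8] proposed multiset ordering as a method that is not of this kind, and gave filtering algorithms for it. They observed that multiset ordering the rows leaves the columns free to be permuted. They conjectured that mixing the two orderings can break more symmetry than using either alone, and left a closer comparison open.

Later results were largely negative. Katsirelos, Narodytska and Walsh [13] showed that enforcing generalised arc-consistency (GAC) on DoubleLex is NP-hard. They found tractable constraints for two special cases, all-different matrices and matrices of functions. Finding the least member of a symmetry class remains NP-hard under several other orderings [14]. Anders, Brenner and Rattan [1] showed that generating any complete symmetry breaking constraint in polynomial time would put graph isomorphism in coNP. Ordering just the rows is tractable [3], but leaves the column symmetry. Recent work therefore designs partial constraints and measures their *redundancy ratio*, the average number of assignments kept per class [5, 10].

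In this paper, we ask how small this ratio can be if the entire symmetry breaking constraint must be propagated completely. We show that it can tend to 1 with linear time filtering, for $n\times m$ matrices with $(\ln n)^7\le m\le n$. Our constraint combines multiset and lexicographic orderings on carefully separated parts of the matrix. We know of no earlier constraint with polynomial time GAC whose ratio on square 0/1 matrices is even polynomially bounded. We also obtain ratio $1+o(1)$ for graphs, with polynomial time filtering.

We then compare with the alternatives. Multiset ordering all the rows while lexicographically ordering all the columns is NP-hard to propagate. For square matrices over a fixed domain, lex-leader constraints in the usual row-wise order reach a polynomial ratio only if there are $\exp(n/(\ln n)^{O(1)})$ of them. A suitable mixture of the two orderings therefore beats every polynomial-size set of such constraints, including DoubleLex, by a superpolynomial factor. All these ratios are asymptotic averages over all assignments. They are not bounds for each class, or for the solutions of a particular problem.

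The construction draws on the canonical labelling of random graphs by Babai, Erdős and Selkow [2]. They identify logarithmically many vertices by degree, and the others by adjacency to these. Degree-based invariants have also been encoded as constraints by Codish et al. [4]. Our task has two further requirements. We must reason exactly about arbitrary partial assignments. We must also prevent rare classes with very many copies from dominating the average.

Section 2 gives the background. Section 3 defines and analyses the constraint, and Section 4 presents its filtering algorithm. Section 5 treats graphs, Section 6 studies the alternatives, and Section 7 concludes.

## 2 Formal Background

### 2.1 Constraints and Symmetry

A value of a variable is *supported* if some assignment from the current domains uses it and satisfies the constraint. Enforcing GAC means removing exactly the unsupported values, or failing if there is no satisfying assignment. We count reading or adjusting a domain bound as one step.

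Our matrices have $n$ rows, $m\le n$ columns and values in $\{0,\dots,d-1\}$, where $d\ge2$. A *class* is an orbit under row and column permutations. A constraint is *sound* if every class has a member that satisfies it. Its *redundancy ratio* $\rho$ is the number of satisfying matrices divided by the number of classes. For a sound constraint, $\rho\ge1$, and at most a fraction $\rho-1$ of the classes keep more than one member. A class has at most $n!\,m!$ members, so
$$\rho\le n!\,m!\,\Pr[\text{a uniformly random matrix satisfies the constraint}].\tag{1}$$

The *weight* of a 0/1 vector is its number of ones. For 0/1 vectors of equal length, the multiset ordering $\vec x\le_{\rm mset}\vec y$ of [8] holds iff the weight of $\vec x$ is at most that of $\vec y$. Lexicographic ordering is written $\le_{\rm lex}$ and allows equality.

### 2.2 Probabilistic Tools

Hoeffding's inequality [11] concerns a sum of independent variables with ranges of lengths $a_i$. The sum deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/\sum a_i^2)$. Harris's inequality [9] states that, for independent bits, $\Pr[A\cap B]\le\Pr[A]\Pr[B]$ if $A$ is increasing and $B$ is decreasing.

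Let $f$ be the probability function of $\mathrm{Bin}(b,q)$, with $q\in[1/3,2/3]$. Suppose that $z$ and $z'$ are within $t$ of $qb$, where $1\le t\le b/10$. Since $f(z+1)/f(z)=(b-z)q/((z+1)(1-q))$, we have
$$f(z')/f(z)=\exp\big(O(|z-z'|\,t/b)\big).\tag{2}$$

**Proposition 1.** *Let $Y_1,\dots,Y_r$ be independent and identically distributed objects with keys from a totally ordered set. Suppose that no key has probability above $\eta$, and that each object has a given property with probability at most $s$. The probability that all have the property and their keys are non-decreasing is at most $(s+r\eta)^r/r!$.*

**Proof:** Let $t_i$ count the earlier objects with the same key as $Y_i$. Exactly $\prod_i(1+t_i)$ permutations sort the keys. By symmetry, $r!$ times the probability equals the expectation of $\prod_i(1+t_i)\mathbf 1[Y_i\text{ has the property}]$. Given the earlier objects, the $i$th factor has expectation at most $s+r\eta$. QED.

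## 3 The Crossed Ordering Constraint

### 3.1 Definition and a Worked Example

The constraint reads one bit from each cell: 1 if the value is at least $\lceil d/2\rceil$, and 0 otherwise. In Sections 3 and 4, $X$ is this matrix of bits. Its rows are $X_0,\dots,X_{n-1}$, and $X_i[B]$ is row $i$ restricted to the columns $B$.

There are two parameters: an integer $w\ge1$ with $2w+1<n$, and a non-empty interval $I\subseteq\{0,\dots,m-w\}$. A row is *typical* if its weight is in $I$. Row 0 is the *anchor*, rows $1,\dots,w$ are the *upper band*, and rows $w+1,\dots,2w$ are the *lower band*. The remaining $N=n-2w-1$ rows are the *body*. The first $w$ entries of a row are its *head*.

**Definition 1.** For $z\in I$, let $L$ be the first $m-z$ columns and $R$ the last $z$. The constraint $\mathrm{Split}(z)$ is the conjunction of the following.

- **(C1)** The anchor is 0 on $L$ and 1 on $R$.
- **(C2)** For every body row $X_i$,
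$$X_1[R]\le_{\rm mset}\dots\le_{\rm mset}X_w[R]\le_{\rm mset}X_i[R],$$
$$X_{w+1}[L]\le_{\rm mset}\dots\le_{\rm mset}X_{2w}[L]\le_{\rm mset}X_i[L].$$
- **(C3)** The columns of $L$, restricted to the upper band, are lexicographically ordered. So are the columns of $R$, restricted to the lower band.
- **(C4)** Every typical body row satisfies $X_i\le_{\rm mset}X_0$.
- **(C5)** The heads of the body rows are lexicographically ordered.

The *crossed ordering constraint* holds iff $\mathrm{Split}(z)$ holds for some $z\in I$, or no row is typical.

Each band is selected by its weights on one side and orders the columns on the other. The cells that order the columns thus occur in no other part of $\mathrm{Split}(z)$. To keep it so, we do not compare the bands with the anchor or with each other. Theorem 2 shows that this omission costs almost nothing.

For example, take $w=2$ and $I=\{1,2\}$. The following matrix satisfies $\mathrm{Split}(2)$.
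$$
\begin{array}{l|cc|cc}
\text{anchor}&0&0&1&1\\\hline
\text{upper band}&\mathbf0&\mathbf1&0&0\\
&\mathbf1&\mathbf0&1&0\\\hline
\text{lower band}&0&0&\mathbf0&\mathbf1\\
&1&0&\mathbf1&\mathbf1\\\hline
\text{body}&0&1&0&1\\
&1&1&1&0
\end{array}
$$
The bold cells order the columns. The other band cells affect the body only through two thresholds, both equal to 1 here. The last row is not typical, so it may be heavier than the anchor. Suppose the last cell of the upper band had domain $\{0,1\}$. The value 1 would raise the threshold on $R$ to 2, which the body cannot meet, so it would be pruned.

### 3.2 Soundness and Redundancy

**Theorem 1.** *The crossed ordering constraint is sound.*

**Proof:** A matrix without typical rows satisfies it. Otherwise, take a heaviest typical row as the anchor, and move its zeros to the left. Among the other rows, take $w$ that are lightest on $R$, in order, as the upper band. Among those remaining, take $w$ that are lightest on $L$, in order, as the lower band. Now (C1), (C2) and (C4) hold.

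These conditions are invariant under permutations within $L$ and within $R$, so we can establish (C3). Sorting the body by heads then gives (C5) and preserves the rest. QED.

Now assume that $(\ln n)^7\le m\le n$ and that $n$ is sufficiently large. The bits of a uniformly random matrix are independent, and equal 1 with probability $p=\lfloor d/2\rfloor/d\in[1/3,1/2]$. The *standard parameters* are
$$w=\lceil8\ln n\rceil,\qquad I=\{z:|z-pm|\le2\sqrt{m\ln n}\}.$$
Any given vector of $w$ bits has probability at most $(2/3)^w\le n^{-3}$. By Hoeffding's inequality, a row is atypical with probability at most $2n^{-8}$. Both $L$ and $R$ have at least $m/4$ columns. Put $\varepsilon=(\ln n)^3/\sqrt m$, which tends to 0.

**Proposition 2.** *Let $1\le r\le w$, $m/4\le b\le m$ and $q\in[1/3,2/3]$. For independent $Z_1,\dots,Z_{r+N}$ with distribution $\mathrm{Bin}(b,q)$,*
$$\Pr[Z_1\le\dots\le Z_r\le Z_j\text{ for all }j>r]\le(1+O(\varepsilon))N^{-r}.$$

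**Proof:** Put $t=\sqrt{br\ln n}$. One of $Z_1,\dots,Z_r$ is further than $t$ from $qb$ with probability at most $2rn^{-2r}=O(\varepsilon)N^{-r}$.

On the other outcomes in the event, replace $Z_i$ by $Z_i-(r+1-i)$ for each $i\le r$. This map is injective and makes all the inequalities strict. By (2), it changes probabilities by a factor $\exp(O(r^2t/b))=1+O(\varepsilon)$.

There are at least $N^r$ ordered choices of $r$ indices. The corresponding strict events are disjoint and equally likely, so each has probability at most $N^{-r}$. QED.

**Theorem 2.** *For $(\ln n)^7\le m\le n$ and large $n$, the crossed ordering constraint with the standard parameters has*
$$\rho=1+O\big((\ln n)^3/\sqrt m\big),$$
*uniformly in $d\ge2$.*

**Proof:** We use (1). The case of no typical row contributes at most $n!\,m!\,(2n^{-8})^n=O(\varepsilon)$.

Let $f$ and $F$ be the probability and distribution functions of $\mathrm{Bin}(m,p)$, and fix $z\in I$. Condition (C1) and the two chains of (C3) use disjoint sets of cells. By Proposition 1, they all hold with probability at most
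$$p^z(1-p)^{m-z}\frac{(1+mn^{-3})^m}{z!\,(m-z)!}=(1+O(\varepsilon))\frac{f(z)}{m!}.\tag{3}$$
Once the weight of the anchor is replaced by $z$ in (C4), the remaining conditions use none of these cells.

Condition on the bands, and let $x$ and $y$ be the weights of $X_w[R]$ and $X_{2w}[L]$. Call a body row *admissible* if its weight is at least $x$ on $R$, at least $y$ on $L$, and in total either at most $z$ or above $\max I$. This is exactly what (C2) and (C4) require of it.

Let $G_R(x)$ and $G_L(y)$ be the probabilities of the first two requirements. These are independent increasing events, and having weight at most $z$ is a decreasing event. By Harris's inequality, a row is admissible with probability at most $s+2n^{-8}$, where
$$s=G_R(x)\,G_L(y)\,F(z).$$
By Proposition 1, the body is admissible and satisfies (C5) with probability at most
$$\frac{(s+2n^{-2})^N}{N!}\le\frac{(1+O(1/n))s^N+(2/3)^N}{N!}.\tag{4}$$
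The inequality follows by treating $s\ge1/2$ and $s<1/2$ separately.

Now average over the bands, counting only outcomes in which their weights are ordered as in (C2). The term $s^N$ factorises. The factors $G_R(x)^N$ and $G_L(y)^N$ each give the probability in Proposition 2 with $r=w$. The sum $\sum_z f(z)F(z)^N$ is bounded by the same proposition with $r=1$, applied to numbers of zeros. By (3) and (4), some $\mathrm{Split}(z)$ therefore holds with probability at most
$$(1+O(\varepsilon))\frac{N^{-2w-1}+(2/3)^N}{m!\,N!}.$$
Finally, $n!/N!\le n^{2w+1}=(1+O(w^2/n))N^{2w+1}$, and $n^{2w+1}(2/3)^N=O(\varepsilon)$. QED.

## 4 A Filtering Algorithm for the Crossed Ordering Constraint

The possible bits of a cell are determined by its domain bounds, and removing a bit adjusts one bound. It therefore suffices to filter the bits. A cell is *free* if both bits are possible.

The possible weights of a row on a range of columns form an interval. After computing prefix sums of the least and greatest bits in each row, we can find any such interval in constant time. Fixing a free cell moves one end of the interval by one.

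### 4.1 Theoretical Background

We use the two-pass principle behind the filtering of lexicographic chains [3]. It has also been used with additional constraints on the vectors [12].

**Proposition 3.** *Suppose we must select one object from each of the finite sets $A_1,\dots,A_r$, with non-decreasing keys. Put $\alpha_0=-\infty$ and $\beta_{r+1}=\infty$. Let $\alpha_i$ be the least key in $A_i$ that is at least $\alpha_{i-1}$. Let $\beta_i$ be the greatest key in $A_i$ that is at most $\beta_{i+1}$. A selection exists iff every $\alpha_i$ exists. In that case every $\beta_i$ exists, and an object of $A_i$ belongs to a selection iff its key is in $[\alpha_{i-1},\beta_{i+1}]$.*

**Proof:** Given a selection, induction from each end shows that $\alpha_i$ and $\beta_i$ exist and enclose its $i$th key. Conversely, the keys $\alpha_1,\dots,\alpha_r$ give a selection. An object with key in the stated interval is completed by objects with keys $\alpha_1,\dots,\alpha_{i-1}$ and $\beta_{i+1},\dots,\beta_r$. QED.

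Let $\mathrm{Body}(z,x,y)$ state that (C5) holds and that all body rows are admissible, as defined in the proof of Theorem 2.

**Proposition 4.** *Given the prefix sums, we can decide $\mathrm{Body}(z,x,y)$ and determine its supported values in time $O(nw^3)$. Outside the heads, the supports are reported by ranges of columns.*

**Proof:** The basic test asks whether a row has an admissible assignment whose head lies in a given lexicographic interval. The interval is the union of $O(w)$ sets, each consisting of all heads with a given prefix.

For each prefix allowed by the domains, compute the intervals of possible weights on $R$ and on $L$. Intersect them with $[x,\infty)$ and $[y,\infty)$. An admissible assignment exists iff both results are non-empty, and either their lower ends sum to at most $z$ or their upper ends sum to more than $\max I$. The test takes time $O(w^2)$.

Apply Proposition 3 with heads as keys. Each $\alpha_i$ and $\beta_i$ is found by binary search with $O(w)$ tests. To check a value in row $i$, fix it and test $[\alpha_{i-1},\beta_{i+1}]$. The head needs $2w$ such tests. Outside the head, the free cells of $L$ are interchangeable in the test, as are those of $R$. Four more tests cover all of them. QED.

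Without the weight conditions, the same procedure handles (C3) in time $O(mw^3)$.

### 4.2 Algorithm Details and Theoretical Properties

Consider the chain $X_1[R]\le_{\rm mset}\dots\le_{\rm mset}X_w[R]$, and let $[l_t,u_t]$ be the possible weights of $X_t[R]$. The chain is satisfiable iff $\max(l_1,\dots,l_t)\le u_t$ for every $t$. The least possible weight of its last member is then $x=\max_t l_t$. The lower band gives $y$ in the same way. We call these two chains the *band chains*.

**Algorithm Filter**

1. Compute the prefix sums.
2. If every row can be atypical, mark the values supported by that disjunct.
3. For each $z\in I$:
   - (a) Test (C1), (C3) and the band chains. Compute $x$ and $y$, and test $\mathrm{Body}(z,x,y)$. If a test fails, go to the next $z$.
   - (b) Mark the values supported in (C1), (C3) and $\mathrm{Body}(z,x,y)$.
   - (c) Test $\mathrm{Body}(z,x+1,y)$ and $\mathrm{Body}(z,x,y+1)$.
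   - (d) Mark a value in a band chain if, with that value fixed, the chain is satisfiable and $\mathrm{Body}$ is satisfiable for the resulting least thresholds.
4. If no disjunct was satisfiable, fail. Otherwise prune the unmarked values of the free cells.

**Theorem 3.** *Filter enforces GAC on the crossed ordering constraint in time $O(nm+|I|\,nw^3)$. For $(\ln n)^7\le m\le n$ and the standard parameters, this is $O(nm)$.*

**Proof:** A value is supported by a disjunction iff it is supported by some disjunct. In step 2 the rows are independent. A row can be atypical iff its interval of weights is not contained in $I$. The same test, with one end moved, checks the values of its free cells.

Now fix $z$. The anchor, the two chains of (C3), the two band chains and the body partition the cells. The only interaction is between the band chains and the body, through the thresholds. Raising a threshold can only remove solutions of the body. So $\mathrm{Split}(z)$ is satisfiable iff step 3(a) succeeds, and step 3(b) marks exactly the supported values outside the band chains.

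Fixing a free cell in a band chain leaves its least threshold unchanged or raises it by one. Step 3(c) therefore supplies every test needed by step 3(d), which marks exactly the remaining supported values. One pass suffices, because a support uses only supported values.

The free cells of one row of a band chain behave alike, so step 3(d) takes time $O(w^2)$. By Proposition 4, each $z$ costs $O(nw^3)$, provided that a range of cells is marked in constant time. For this, keep an array for each row and bit. Add 1 at the start of the range and subtract 1 just after its end. Prefix sums in step 4 recover all marks in time $O(nm)$.

With the standard parameters, $|I|w^3=O(\sqrt m\,(\ln n)^{7/2})=O(m)$. QED.

## 5 Extension to Graphs

We now take one 0/1 variable for each pair of $n$ vertices, with isomorphism classes as the classes. An edge counts towards two degrees, which threatens the separation of variables. We restore it by allowing a small slack in the comparisons.

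Put $w=\lceil8\ln n\rceil$ and $\ell=\sqrt{n\ln n}$. A degree is *typical* if it is within $2\ell$ of $n/2$. Given $z$, divide the vertices in a fixed way into a root and two *sides* $V_0$ and $V_1$, with $|V_1|=z$. Each side $V_\sigma$ consists of an ordered band $T_\sigma$ of $w$ vertices and a body $M_\sigma$. Consider the following conditions, for both values of $\sigma$.

- **(G1)** The neighbourhood of the root is $V_1$.
- **(G2)** Let $c_1,\dots,c_w$ count the neighbours in $M_\sigma$ of the vertices of $T_\sigma$. Let $c_{w+1}$ be the maximum degree of the graph induced on $M_\sigma$. Then $c_{i+1}\le c_i+w$ for $1\le i\le w$.
- **(G3)** The vertices of $M_\sigma$ are lexicographically ordered by their adjacency to $T_{1-\sigma}$.
- **(G4)** The graph induced on $M_0\cup M_1$ has maximum degree at most $z$.

The graph constraint is the disjunction of three cases.

- **(a)** (G1)–(G4) hold for some typical $z$.
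- **(b)** The last vertex has atypical degree. The graph on the other vertices satisfies (G1)–(G3) for some $z$ such that $z$ or $z+1$ is typical.
- **(c)** The mean degree of the first $\lceil n/2\rceil$ vertices is atypical.

**Theorem 4.** *For large $n$, the graph constraint is sound and has $\rho=1+o(1)$. GAC on it can be enforced in polynomial time.*

**Proof:** The *inside degree* of a vertex is its number of neighbours on its own side.

*Soundness.* If all degrees are typical, take a root of maximum degree. On each side, take $w$ vertices of largest inside degree, in non-increasing order, as the band. Ignoring neighbours in the band changes an inside degree by at most $w$, so (G2) holds. Sorting the bodies gives (a).

If only some degrees are typical, put an atypical vertex last. Apply the same procedure to the others, with any typical vertex as root, to obtain (b). If none is typical, at least half of the degrees deviate in the same direction, which gives (c).

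*Filtering.* It suffices to decide satisfiability, since we can then test each value in turn. Fix $z$. Conditions (G1) and (G3) use their own variables, and (G3) is handled by Proposition 3. Setting every variable within $M_0\cup M_1$ to its minimum can only help (G2) and (G4). The counts $c_1,\dots,c_w$ range independently over intervals, and we choose each in turn as large as possible. In (b), the edges of the last vertex are separate from the rest. For (c), we try all minima and all maxima.

*Redundancy.* We show that a uniformly random graph satisfies the constraint with probability at most $(1+o(1))/n!$. In (c), the degree sum has $\sum a_i^2\le n^2$ and must deviate by $(1-o(1))n\ell$. By Hoeffding's inequality, this has probability at most $\exp(-(2-o(1))n\ln n)=o(1/n!)$.

Fix $z$. Let $K_z=\prod_\sigma|V_\sigma|!/|M_\sigma|!\le n^{2w}$ be the number of ways to choose the two bands. Let $f$ be the probability function of $\mathrm{Bin}(n-1,1/2)$. Conditions (G1) and (G3) are independent of (G2) and (G4). By Proposition 1, they hold with probability at most
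$$\frac{(1+o(1))\,2^{1-n}}{|M_0|!\,|M_1|!}=(1+o(1))\frac{f(z)K_z}{(n-1)!}.\tag{5}$$

Let $E_z$ be the event that the inside degrees along each band strictly decrease and exceed all those in its body. We claim that, for any event $A$ determined by the edges within $M_0\cup M_1$,
$$\Pr[(\mathrm{G2})\cap A]\le(1+o(1))\Pr[E_z\cap A]+n^{-3w}.\tag{6}$$
Condition on those edges. The $2w$ band counts are independent binomials. Except with probability $n^{-3w}$, all are within $\sqrt{2nw\ln n}$ of their means. Add $3w(w+1-i)$ to each $c_i$. This is injective and, by (2), changes probabilities by a factor $1+o(1)$. If (G2) held before, then now $c_i\ge c_{i+1}+2w$ for all $i\le w$, which implies $E_z$. This proves (6).

By symmetry, $K_z\Pr[E_z]\le1$. By (5) and (6), conditions (G1)–(G3) therefore hold for some $z$ with probability at most $(1+o(1))/(n-1)!$. The same calculation applies to the $n-1$ vertices in (b). The last vertex is independently atypical with probability at most $n^{-7}$, so (b) has probability $o(1/n!)$.

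It remains to treat (a). Any vertex $r$ defines two sides, its neighbours and its non-neighbours. Call $r$ *plausible* if:

- its degree is typical;
- the $w$ vertices of largest inside degree on each side are uniquely determined; and
- every vertex other than these $2w$ has degree at most $\deg r+2w+1$.

The $K_z$ versions of $E_z\cap(\mathrm{G4})$, one for each choice of bands, are disjoint and equally likely. Given (G1), each makes the root plausible. By (5) and (6), it is thus enough to show that the expected number of plausible vertices is at most $1+o(1)$.

Call a vertex *high* if its degree is at least $n/2+0.7\ell$. Call it *prominent for $r$* if its inside degree exceeds half the size of its side by at least $0.49\ell$. With probability $1-o(1/n)$, both of the following hold:

- more than $2w$ vertices have degree at least $n/2+0.701\ell$;
- each side of each typical $r$ has at least $w$ prominent vertices.

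To see the first, fix $\lceil n^{0.99}\rceil$ vertices. Their numbers of neighbours outside this set are independent. By Stirling's formula, each exceeds its mean by $0.702\ell$ with probability $n^{-2(0.702)^2+o(1)}\ge n^{-0.986}$. By the Chernoff and Hoeffding bounds, except with probability $\exp(-n^{\Omega(1)})$, more than $2w$ do so and all degrees within the set are within $\sqrt n$ of their means. For the second, condition on the neighbourhood of $r$ and argue likewise within a side. There an excess of $0.491\ell$ has probability $n^{-4(0.491)^2+o(1)}\ge n^{-0.97}$. The exceptional graphs contribute $o(1)$ to the expectation.

In the other graphs, every plausible $r$ is high. Unless $r$ is the unique vertex of maximum degree, there is a $v\ne r$ with $\deg v\ge\deg r$. Then $v$ is high, and either $\deg v\le\deg r+2w+1$ or $v$ is prominent for $r$.

We count such pairs. A given $r$ is high with probability at most $n^{-0.98}$. Condition on its neighbourhood. By Stirling's formula, the first alternative has probability at most $n^{-1.48+o(1)}$ for a given $v$. In the second, the sum of the degree and inside degree of $v$ exceeds its mean by $1.19\ell-O(1)$. This sum has $\sum a_i^2=(5/2+o(1))n$, so the probability is at most $n^{-1.13}$. The expected number of pairs is $O(n^{2-0.98-1.13})=o(1)$. QED.

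## 6 Alternative Approaches

### 6.1 Ordering Whole Rows and Columns

The mixture proposed in [8] applies each ordering to a whole dimension. It cannot be propagated completely in polynomial time unless P = NP.

**Theorem 5.** *Enforcing GAC on the conjunction of multiset ordered rows and lexicographically ordered columns is NP-hard, even for 0/1 matrices.*

**Proof:** We reduce from positive 1-in-3 SAT with three distinct variables per clause [15]. Each variable has a group of three consecutive columns. On the right are four padding columns, each forming its own group. The rows are as follows, where $*$ is a free cell and unmentioned entries are 0.

1. For each group, from right to left, a row that is 1 on that group.
2. A row that is 1 on all the padding columns.
3. For each variable, a row with $(0,*,1)$ on its group and $*$ on the padding.
4. For each clause, a row with $(1,*,0)$ on the groups of its variables.
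5. A copy of the row in item 2.

The rows are multiset ordered iff those in items 3 and 4 have weight 4. In item 3, the padding can always achieve this. In item 4, it means that exactly one free cell is 1.

Item 1 orders different groups strictly and leaves the columns within a group tied. Consider the group of a variable. If its free cell in item 3 is 0, the group is ordered iff all its free cells in item 4 are 1. If that cell is 1, the group is ordered iff they are all 0. The constraint is therefore satisfiable iff the 1-in-3 instance is. QED.

### 6.2 Lex-Leader Constraints

Read matrices row by row. A symmetry $g$ gives the *row-wise lex-leader constraint* $X\le_{\rm lex}g(X)$. DoubleLex uses the swaps of adjacent rows and of adjacent columns. We now allow any choice of symmetries.

**Theorem 6.** *Fix $d\ge2$ and let $s\ge3$. On $n\times n$ matrices, any set of at most $s$ row-wise lex-leader constraints has*
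$$\rho\ge n^{\log_d(n/\ln s)-O(\ln\ln n)},$$
*where the implied constant depends only on $d$.*

**Proof:** Let $S$ be the set of symmetries used. We fix the first $k$ rows and arrange everything else optimally. If those rows are moderately good, $S$ will fail to find better ones. Put
$$k=\Big\lfloor\log_d\frac{n}{\ln s\,(\ln n)^3}\Big\rfloor,\quad h=\lceil3\log_d\ln n\rceil+1,\quad K=k+\lceil3\log_dn\rceil,\quad b_j=\frac n{d^j}.$$
If $k\le h$, the claim follows from $\rho\ge1$. So assume $k>h$, and note that $b_k\ge\ln s\,(\ln n)^3$.

*The first $k$ rows.* Let $X$ be uniformly random, with rows numbered from 1. Let $B_j$ be the set of columns that are zero in rows $1,\dots,j$, so $B_0$ contains all columns. The *excess* of a row on a set $B$ is its number of zeros there minus $|B|/d$.

Set $\lambda_j=\ln n$ for $j>k-h$, and $\lambda_j=\ln\ln n$ otherwise. Define
$$\delta_j=4\sqrt{\lambda_jb_{j-1}},\qquad e_j=\delta_j+\dots+\delta_k.$$
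Let $A$ be the event that, for every $j\le k$, the excess of row $j$ on $B_{j-1}$ is in $[e_j,e_j+\sqrt{b_{j-1}}]$. Since $e_j=O(\sqrt{b_j\ln n})$, the first $j$ of these conditions give $b_j\le|B_j|\le(1+o(1))b_j$.

By Stirling's formula, the $j$th condition has probability at least $\exp(-O(e_j^2/b_{j-1}))$ given the earlier ones. By the Cauchy–Schwarz inequality, $e_j^2/b_{j-1}=O(\sum_{i\ge j}\lambda_id^{-(i-j)/2})$. Hence
$$\Pr[A]\ge\exp\Big(-O\Big(\sum_j\lambda_j\Big)\Big)=n^{-O(\ln\ln n)}.\tag{7}$$

Condition on sets $B_1,\dots,B_k$ for which $A$ holds. This affects row $j\le k$ only on $B_{j-1}$. All other entries remain independent and uniform. Below, "almost surely" means with conditional probability $1-o(1)$.

Let $Y$ be the least matrix obtained from $X$ by permuting the columns and the rows after the $k$th. Rows and columns keep their names from $X$. For a fixed row order, sorting the columns minimises every initial segment of rows. So the columns of $Y$ are sorted, and each $B_j$ is an initial segment of them.

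Put $D_j=B_{j-1}\setminus B_j$ for $j<k$, and $D_k=B_{k-1}$. Call row $u$ *tame* if its excess on $D_j$ is at most $\delta_j/2$ for all $j\le\min(u-1,k)$. For these $j$,
$$\text{a tame row has fewer than }|B_j|\text{ zeros in }B_{j-1}.\tag{8}$$
Indeed, its excess on $B_{j-1}$ is at most $e_j/2$ if $u>k$. It is at most $(e_j-e_u)/2+e_u+\sqrt{b_{u-1}}<e_j$ if $u\le k$.

*The first $K$ rows of $Y$ are almost surely tame.* By Hoeffding's inequality, a fixed row fails its condition on $D_j$ with probability at most $e^{-4\lambda_j}$. For $j>k-h$, a union bound covers all $n$ rows. For smaller $j$, we show that the choice of the first $K$ rows does not depend on $D_j$.

Let $B=B_{k-h}$. The rows $k-h+2,\dots,k$ are unconditioned on $D_{k-h+1}\subseteq B$, which has at least $b_{k-h}/3$ columns. They miss one of the $d^{h-1}$ column patterns there with probability at most $d^{h-1}e^{-b_{k-1}/3}=o(1)$. We may thus assume that the first $k$ rows divide $B$ into at least $(\ln n)^3$ groups of identical columns.

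Starting from rows $1,\dots,k$, repeatedly append a row that gives the least submatrix on $B$ after sorting its columns. Break ties by row number, and stop at $K$ rows. A tie requires two rows to have equally many zeros in every current group. For a fixed sequence and a fixed pair of other rows, this has probability at most $(1-1/d)^{(\ln n)^3}$. There are $\exp(O((\ln n)^2))$ sequences and pairs, so almost surely no tie occurs. Since $B$ comes first in $Y$, the procedure then selects the first $K$ rows of $Y$.

The procedure reads only the columns in $B$, and $D_j$ is disjoint from $B$ for $j\le k-h$. The selected rows therefore fail one of these conditions with probability at most $Kk(\ln n)^{-4}=o(1)$.

*Almost surely, no $g\in S$ makes a later row of $Y$ begin with $\lceil b_k\rceil$ zeros.* Fix a sequence $Q$ of $K-k$ distinct rows after the $k$th. Consider the column orders that sort the submatrix formed by rows $1,\dots,k$ followed by $Q$. There are no more of these than orders that sort $Q$ alone. By Proposition 1, their expected number is at most $(1+n^{-2})^n\le2$.

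Every other row is independent of these orders. For a given order and a given $g$, it is zero in the $\lceil b_k\rceil$ columns that $g$ brings to the front with probability at most $d^{-b_k}$. Summing over $Q$, the order, $g$ and the row gives at most $2n^{K+1}sd^{-b_k}=o(1)$.

*When both properties hold, $Y$ satisfies every constraint.* Suppose $g(Y)<_{\rm lex}Y$ for some $g\in S$. By the choice of $Y$, the symmetry $g$ moves one of the first $k$ rows. Let $j\le k$ be the first position that receives a different row $u$, so that $u>j$.

The first $j-1$ rows of $g(Y)$ cannot be smaller than those of $Y$, so they are equal. Hence $B_{j-1}$ also comes first in $g(Y)$. Row $j$ of $Y$ begins with $|B_j|$ zeros, so the $j$th row of $g(Y)$ does too. These zeros lie in $B_{j-1}$. If $u$ is among the first $K$ rows of $Y$, this contradicts (8). Otherwise it contradicts the second property, as $|B_j|\ge\lceil b_k\rceil$.

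*Counting.* Each $Y$ arises from at most $(n-k)!\,n!$ matrices $X$. At least
$$(1-o(1))\Pr[A]\,\frac{d^{n^2}}{(n-k)!\,n!}$$
matrices therefore satisfy the constraints.

A symmetry that moves $a$ rows and $b$ columns moves at least $n(a+b)/2$ cells. It thus fixes at most a fraction $d^{-n(a+b)/4}$ of all matrices. There are at most $n^{a+b}$ such symmetries. By Burnside's lemma, there are $(1+o(1))d^{n^2}/(n!)^2$ classes. With (7), this gives
$$\rho\ge(1-o(1))\Pr[A]\,\frac{n!}{(n-k)!}\ge n^{k-O(\ln\ln n)}.$$
QED.

For fixed $0<\alpha<1$, taking $s=\exp(n^\alpha)$ gives $\rho\ge n^{(1-\alpha-o(1))\log_dn}$. A polynomial ratio requires $\ln s\ge n/(\ln n)^{O(1)}$. Every polynomial-size set of row-wise lex-leader constraints, including DoubleLex, has $\rho\ge n^{(1-o(1))\log_dn}$.

## 7 Conclusions

For $(\ln n)^7\le m\le n$, row and column symmetry can be broken soundly, with redundancy ratio $1+o(1)$, by a constraint with a linear time GAC algorithm. The same ratio is possible for graphs with polynomial time filtering. For square matrices over a fixed domain, row-wise lex-leader constraints need nearly exponentially many symmetries to reach even a polynomial ratio. The construction rests on the property of multiset ordering stressed in [8]: it can select rows without committing to an order of the columns.

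Three questions remain. Our estimates say nothing at the sizes of usual benchmarks, so the choice of $w$ and $I$ in practice needs experiments. Problem constraints such as equal row weights confine the solutions to a tiny set of matrices, on which the average gives no guarantee. It would be useful to have a version of Theorem 2 for such sets. Finally, Theorem 6 covers the row-wise order and, by transposition, the column-wise order. We do not know whether polynomially many lex-leader constraints have a superpolynomial ratio under every variable order.
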